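# The Price of a Norm: Exact Statistical Efficiency of Muon, Signum and Lion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic distribution of optimizers that normalize a momentum vector with respect to a norm, such as Signum, normalized SGD and Muon. Existing central limit theorems for momentum methods linearize the update, which is impossible here because the update is discontinuous at the point to which the momentum converges. In the two-timescale regime, we prove that for every norm the averaged iterate is $\sqrt n$-consistent and asymptotically normal, with an explicit covariance. The gradient noise may be skewed or discrete. The covariance strictly exceeds the minimax optimal one in every direction, and the size of the loss obeys a dichotomy. For Euclidean norms it is at most a factor $2\pi$. For *every* other norm in dimension at least three, including those of Signum and Muon, it is unbounded over well-specified linear regressions. The loss can nevertheless be removed: a small symmetric perturbation before normalization restores the optimal covariance without extra gradients or optimizer state. Under symmetric noise with regular marginal densities, the second coefficient of Lion can supply this perturbation. The proofs combine an occupation bound derived from convexity with an expansion of arbitrary order whose bias terms cancel by parity.

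## 1 Introduction

Suppose that $n$ independent samples arrive in a stream and are used to estimate the solution $x^\star$ of
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E[F(x;\xi)].\tag{1}$$
The benchmark for this task is averaged stochastic gradient descent (Ruppert, 1988; Polyak & Juditsky, 1992). With $H=\nabla^2f(x^\star)$ and $S=\mathrm{Cov}\,\nabla F(x^\star;\xi)$, its output satisfies
$$\sqrt n\,(\bar x-x^\star)\xrightarrow{d}\mathcal N(0,\Omega),\qquad \Omega=H^{-1}SH^{-1},\tag{2}$$
and $\Omega$ cannot be improved in the local asymptotic minimax sense (Duchi & Ruan, 2021).

Many current optimizers discard the magnitude of the gradient. Given $g_t=\nabla F(x_t;\xi_t)$, they compute
$$m_{t+1}=(1-\eta)m_t+\eta g_t,\qquad x_{t+1}=x_t-\gamma\,\psi(m_{t+1}),\tag{3}$$
where $\psi$ is a subgradient of a norm $N$. The $\ell_1$ norm gives Signum (Bernstein et al., 2018), the Euclidean norm gives normalized SGD with momentum (Cutkosky & Mehta, 2020), and the nuclear norm gives Muon with exact orthogonalization (Jordan et al., 2024). Lion (Chen et al., 2023) mixes in an additional multiple of $g_t$ before taking signs. Convergence rates are known for general norms (Pethick et al., 2025; Kovalev, 2025), but these upper bounds do not decide whether (2) survives normalization.

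Distributional results cover each of the two ingredients of (3) separately. Without momentum, Polyak & Juditsky (1992) allow a nonlinear $\psi$, provided the noise makes its mean smooth and centered. With momentum, limit theorems exist for heavy-ball and Adam-type methods (Gadat et al., 2018; Barakat et al., 2021), and averaging recovers $\Omega$ (Tang et al., 2023; An & Huo, 2026; Suvorikova et al., 2026). Those updates are linear in the momentum once the preconditioner is fixed. In (3), $\psi$ is scale invariant, so it stays equally nonlinear however small the momentum becomes. We know of no limit theorem for the averaged iterate of (3). This leaves the following question.

*What does normalizing the momentum cost statistically, and can the cost be avoided?*

We answer both parts in the two-timescale regime $\gamma\ll\eta^{3/2}$, where the iterate moves more slowly than the momentum. Three **challenges** arise.

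**(a)** The momentum repeatedly crosses the discontinuities of $\psi$, and the noise need not have a density. We control the time spent near these discontinuities by a discrete Tanaka formula for the convex function $N$.

**(b)** The iterate feeds back into the momentum. The resulting errors are powers of $\gamma/\eta^{3/2}$, and no fixed power is negligible throughout the regime. We expand to arbitrary order and show that every term is odd and averages out.

**(c)** The covariance has no closed form for most norms. We analyze it as the noise concentrates on a hyperplane, where bounded loss forces the existence of a norm-one projection.

Our **contributions** are as follows.

**(a)** For every norm, we prove asymptotic normality with an explicit covariance $\Sigma_0\succ\Omega$ (Theorem 4.3 and Proposition 4.4). It depends on the noise only through $S$.

**(b)** We show that $\Sigma_0\preceq2\pi\Omega$ for Euclidean norms, and that for $d\ge3$ no other norm has bounded loss (Theorem 4.5).

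**(c)** We show that a vanishing symmetric perturbation restores $\Omega$ for every norm (Theorem 4.6). The same analysis gives the limit law of Lion under symmetric noise.

**Notation.** We write $|\cdot|$ for the Euclidean or spectral norm. For a deterministic $r=r_n>0$, $X=\tilde O(r)$ means $\|X\|_{L^p}\le C_{p,\kappa}n^\kappa r$ for all $p\ge1$ and $\kappa>0$, uniformly in any other indices. We write $\tilde O_1(r)$ when this is claimed only for $p=1$. Let $n_0=\lceil n/\log n\rceil$, $T=n-n_0$ and $\mathrm{Av}\,X_t=T^{-1}\sum_{t=n_0}^{n-1}X_t$. The estimator is $\bar x=\mathrm{Av}\,x_t$.

## 2 Preliminaries

We first put the methods in a common form, then define the Gaussian quantities that describe their limits, and finally recall the momentum-free result.

• **Normalized momentum with a probe.** Fix a norm $N$ and a Borel selection $\psi(m)\in\partial N(m)$ that is odd and invariant under positive scaling. The subgradient of least Euclidean length is one such choice. Starting from a fixed $x_0$ and $m_0=0$, we study
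$$x_{t+1}=x_t-\gamma\,\psi\big(m_t+\nu\eta g_t+\rho\sqrt\eta\,\zeta_t\big),\qquad m_{t+1}=(1-\eta)m_t+\eta g_t.\tag{4}$$
For $\rho=0$, the choice $\nu=1/(1-\eta)$ gives (3), and $\nu=(2-\eta)/(1-\eta)^2$ gives its Nesterov variant. For $\rho>0$, the *probe* $\zeta_t$ is one of the following:

1. an independent $\mathcal N(0,I)$ vector;
2. $\pm g_t$, with an independent fair sign;
3. $g_t$ itself.

Lion is the third case with $\psi=\mathrm{sign}$, $\nu=0$, $\eta=1-\beta_2$ and $\rho\sqrt\eta=(1-\beta_1)/\beta_1$. Let $e_t=\nabla F(x^\star;\xi_t)$, let $\zeta_t^\star$ be the probe with $e_t$ in place of $g_t$, and set $\psi_\rho(z)=\mathbb E\,\psi(z+\rho\zeta^\star)$.

• **The Gaussian reference process.** Let $(Z_s)$ be the stationary centered Gaussian process with $\mathbb E[Z_0Z_s^\top]=e^{-|s|}S/2$, and write $Z=Z_0$. Define
$$A=2\,\mathbb E[\psi_\rho(Z)Z^\top]S^{-1},\qquad \Gamma=2\int_0^\infty\mathbb E[\psi_\rho(Z_0)\psi_\rho(Z_s)^\top]\,ds,\qquad \Sigma_\rho=H^{-1}A^{-1}\Gamma A^{-1}H^{-1}.\tag{5}$$
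Under the assumptions below, $\psi_\rho$ is odd and $A$ is symmetric positive definite (Lemma A.3). Let $C_k$ be the covariance of the degree-$k$ Hermite component of $\psi_\rho(Z)$. The linear component is $AZ$, so
$$\Gamma=\sum_{k\text{ odd}}\frac2k\,C_k,\qquad 2C_1=ASA.\tag{6}$$

• **Theory without momentum.** For $x_{t+1}=x_t-\gamma_t\psi(g_t)$ with additive Gaussian noise, the covariance formula of Polyak & Juditsky (1992) reads
$$\Sigma_{\rm PJ}=H^{-1}A^{-1}\Big(\sum_k2C_k\Big)A^{-1}H^{-1},$$
with $A$ and $C_k$ evaluated at $\rho=0$. In one dimension this is $(\pi/2)\Omega$. With skewed noise, the momentum-free method targets a median and is in general inconsistent.

## 3 Global Convergence with Normalized Momentum

This section states the assumptions and shows that the iterate enters a neighborhood of $x^\star$ much smaller than the fluctuations of the momentum.

**Assumption 3.1.** The function $f$ is strongly convex, and its gradient and Hessian are Lipschitz.

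**Assumption 3.2.** We have $\mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $S\succ0$. For every $p\ge1$, $\|\nabla F(x^\star;\xi)\|_{L^p}<\infty$ and
$$\|\nabla F(x;\xi)-\nabla F(x^\star;\xi)\|_{L^p}\le C_p|x-x^\star|.$$

**Assumption 3.3.** The coefficient $\nu$ is bounded, and $\eta=C_\eta n^{-a}$, $\gamma=C_\gamma n^{-b}$ with $C_\eta,C_\gamma>0$ and
$$a>1/2,\qquad 3a/2<b<1.$$
If $\rho>0$, the law of $\zeta^\star$ is symmetric about zero. One of the following holds:

- **(F)** $\rho\ge0$ is fixed.
- **(G)** $\rho\to\infty$, $\rho=n^{o(1)}$, and $v\mapsto\mathbb E\psi(v+\zeta^\star)$ is differentiable at zero with invertible Jacobian $B$.

Assumptions 3.1 and 3.2 cover Gaussian linear regression and ridge-regularized logistic regression with Gaussian design. For $\rho=0$, neither symmetry nor a density is required. The first two probes are always symmetric, and the third is symmetric when $e_t$ is. The differentiability condition in (G) always holds for the Gaussian probe. For $\psi=\mathrm{sign}$, it holds for the other probes if every coordinate of $e_t$ has a density that is continuous and positive at zero.

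The condition $b<1$ lets the iterate travel a constant distance. The condition $a>1/2$ makes biases of order $\eta$ negligible. The condition $b>3a/2$ says that the momentum's lag $\gamma/\eta$ is smaller than its noise $\sqrt\eta$. The tuning $(a,b)=(1/2,3/4)$ of Cutkosky & Mehta (2020) is a vertex of this open triangle. Put
$$\varepsilon=\gamma/\eta^{3/2},\qquad\lambda=\varepsilon^{1/8}+\eta^{1/16},\qquad\delta=(T\eta)^{-1/2}.$$
These three quantities, and also $\sqrt\eta/\delta=\eta\sqrt T$, vanish polynomially in $n$.

> **Theorem 3.4.** Under Assumptions 3.1–3.3, for $n_0\le t\le n$ we have $x_t-x^\star=\tilde O(\lambda\sqrt\eta)$ and $m_t=\tilde O(\sqrt\eta)$.

After the burn-in, the momentum therefore consists almost entirely of noise. The next section determines how the remaining signal passes through $\psi$.

## 4 Statistical Efficiency of Normalized Momentum

We work with $y_t=(x_t-x^\star)/(\lambda\sqrt\eta)$ and $z_t=m_t/\sqrt\eta$. Both are $\tilde O(1)$ by Theorem 3.4.

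### 4.1 Occupation bound and linear representation

Let $\mathrm{osc}_rq(z)=\sup_{|u|<r}|q(z+u)-q(z)|$. The first lemma says that, on average along the trajectory, $\psi$ behaves like a Lipschitz function down to the size of a single step.

> **Lemma 4.1.** Under Assumptions 3.1–3.3, $\mathrm{Av}\,\mathbb E\,\mathrm{osc}_r\psi(z_t+v)=\tilde O(r)$, uniformly in $v\in\mathbb R^d$ and $r\ge\sqrt\eta$.

Let $W(z)$ be the Jacobian of $\int_\eta^\infty\mathbb E[\psi_\rho(Z_s)\mid Z_0=z]\,ds$, and set $J(z)=e^\eta A^{-1}W(z)$.

> **Theorem 4.2.** Under Assumptions 3.1–3.3, $\mathbb EJ(Z)=I$ and
> $$\sqrt T(\bar x-x^\star)=-\frac1{\sqrt T}\sum_{t=n_0}^{n-1}H^{-1}J(z_t)\,\nabla F(x^\star;\xi_t)+o_p(1).\tag{7}$$

**Remark (unequal weights).** Averaged SGD satisfies (7) with $J\equiv I$. Normalization instead weights each sample by a matrix that depends on the momentum at the time the sample arrives. These weights have the correct mean, and their variability is the entire statistical loss.

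### 4.2 Asymptotic normality and covariance comparisons

We begin with a fixed probe level, which includes the unmodified methods.

> **Theorem 4.3.** Under Assumptions 3.1–3.3 with (F), $\sqrt n(\bar x-x^\star)\xrightarrow d\mathcal N(0,\Sigma_\rho)$.

> **Proposition 4.4.** In the setting of Theorem 4.3:
>
> **(a)** $\Sigma_\rho-\Omega$ is positive definite.
>
> **(b)** $\Sigma_0-\Omega\preceq\frac13(\Sigma_{\rm PJ}-\Omega)$.

Part (a) shows that no norm is efficient in this regime, in any direction. Part (b) shows that momentum removes at least two thirds of the excess that the momentum-free method has under Gaussian noise.

To measure what remains, note that the limit law of $n(f(\bar x)-f(x^\star))$ has mean $\frac12\mathrm{tr}(H\Sigma_0)$ when $\rho=0$. Consider well-specified least squares, with covariate $X\sim\mathcal N(0,S)$ and response $X^\top x^\star$ plus independent $\mathcal N(0,1)$ noise. In this model $H=S$.

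> **Theorem 4.5.**
>
> **(a)** If $N$ is induced by an inner product, then $\Sigma_0\preceq2\pi\,\Omega$ for all $d$, $H$ and $S$.
>
> **(b)** If $d\ge3$ and $N$ is not induced by an inner product, then over well-specified least squares problems
> $$\sup_{S\succ0}\ \frac{\mathrm{tr}(H\Sigma_0)}{\mathrm{tr}(H\Omega)}=\infty .$$

Part (b) applies to Signum for $d\ge3$ and to Muon on matrices with at least two rows and two columns. Even in a fixed dimension, their asymptotic risk can exceed that of averaged SGD by an arbitrarily large factor. The hard instances for Muon have correlated matrix covariates. We make no such claim for Kronecker-structured covariances.

Finally, we let the probe level grow. Its amplitude $\rho\sqrt\eta$ still tends to zero.

> **Theorem 4.6.** Under Assumptions 3.1–3.3 with (G), $\sqrt n(\bar x-x^\star)\xrightarrow d\mathcal N(0,\Omega)$. In particular, this holds for every norm with the Gaussian probe and $\rho=\log n$.

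Linearizing a discontinuity with noise is the classical technique of dithering (Zames & Shneydor, 1976), which Chen et al. (2020) used to debias sign descent. A dither applied to raw gradients must dominate their noise, and so it inflates the variance. Here it only has to dominate the momentum, which is of order $\sqrt\eta$. Wang et al. (2026) proved a corresponding fact for linear sketching solvers, whose randomness drops out of the limiting covariance when they act on an averaged gradient.

## 5 Closed-Form Examples

• **Signum.** Write $S_{ij}=\sigma_i\sigma_jr_{ij}$, where $(r_{ij})$ is the correlation matrix. Then $A=\mathrm{diag}\big(2/(\sqrt\pi\sigma_i)\big)$. The arcsine law for Gaussian signs turns (5) into
$$(H\Sigma_0H)_{ij}=\sigma_i\sigma_j\Lambda(r_{ij}),\qquad\Lambda(r)=\int_0^r\frac{\arcsin u}u\,du.$$
For uncorrelated noise, the loss is $\Lambda(1)=\frac\pi2\log2\approx1.089$. This constant also compares the median with the mean of a highly persistent Gaussian autoregression (see Gastwirth & Rubin, 1975).

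Now take $d\ge3$, $H=S$, $\sigma_i=1$ and $r_{ij}=-(1-\tau)/(d-1)$ for $i\ne j$, with $0<\tau<1$. The all-ones vector is an eigenvector of $S$ with eigenvalue $\tau$. Since $\Lambda(r)/r$ increases on $(0,1]$, the variance in this direction exceeds the optimum by a factor of at least $(\Lambda(1)-2\Lambda(1/2))/\tau>0.07/\tau$.

• **Lion.** For Gaussian $e_t$, the same computation gives $(H\Sigma_\rho H)_{ij}=\sigma_i\sigma_j\Lambda(\omega r_{ij})/\omega$, where $\omega=1/(1+2\rho^2)$. The default coefficients $(\beta_1,\beta_2)=(0.9,0.99)$ correspond to $\rho\approx1.11$. At this level, the limiting loss for uncorrelated noise is about $0.5\%$, against $8.9\%$ for Signum.

## 6 Conclusion

We found the limit law of averaged normalized momentum for every norm. In dimension at least three, only Euclidean normalization has a bounded statistical price, and a small symmetric probe removes the price for every norm. The results assume hyperparameters tuned to the horizon, moments of all orders, and $\gamma\ll\eta^{3/2}$. They do not cover decreasing schedules or $\gamma\gtrsim\eta^{3/2}$. In the latter regime the iterate and momentum oscillate together, and the covariance may be different.

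## Appendix A Preparation Lemmas

Throughout, $x^\star=0$, $n$ is large, and the constants $c,C>0$ do not depend on $n$. We write $\mathbb E_t$ for conditioning on the randomness used before step $t$, $u_t$ for the bounded output of $\psi$ in (4), and $\bar\rho=1+\rho$. The vector $e_t'=g_t-\nabla f(x_t)-e_t$ is a martingale difference. Both $e'_t$ and $\zeta_t-\zeta_t^\star$ have conditional $L^p$ norm at most $C_p|x_t|$.

An event is *overwhelming* if the probability of its complement decays faster than every power of $n$. We use two rules.

**(R1)** $\tilde O$ bounds multiply and are preserved by conditioning. If $X=\tilde O(r)$, then $\{|X|<n^\kappa r\}$ is overwhelming. By Burkholder's inequality, a sum of $T$ martingale differences of size $\tilde O(r)$ is $\tilde O(r\sqrt T)$.

**(R2)** Suppose $\mathrm{Av}\,\mathbb E|X_t|=\tilde O(r)$, with $r\ge n^{-C}$ and $\|X_t\|_{L^2}\le n^C$. If $Y_t=\tilde O(1)$, then $\mathrm{Av}\,\mathbb E|X_tY_t|=\tilde O(r)$. This follows by splitting on $\{|Y_t|\le n^\kappa\}$.

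Let $\langle q\rangle=\mathbb Eq(Z)$, $c_s=\sqrt{1-e^{-2s}}$ and $P_sq(z)=\mathbb Eq(e^{-s}z+c_sZ)$. This Ornstein–Uhlenbeck semigroup has generator $\mathcal L=-z\cdot\nabla+\frac12\mathrm{tr}(S\nabla^2)$. It multiplies the degree-$k$ Hermite component by $e^{-ks}$, and $\langle\nabla h^\top S\nabla h'\rangle=-2\langle h\,\mathcal Lh'\rangle$.

> **Lemma A.1** (consequence of Hall & Heyde, 1980, Corollary 3.1). If a martingale difference array satisfies $\sum_t\mathbb E_t[X_tX_t^\top]\to V$ in probability for a deterministic $V$, and $\sum_t\mathbb E|X_t|^4\to0$, then $\sum_tX_t\xrightarrow d\mathcal N(0,V)$.

> **Lemma A.2** (Kakutani, 1939; James, 1947; see Amir, 1986). Let $d\ge3$. If every hyperplane through the origin of $(\mathbb R^d,N)$ is the range of a linear projection of norm one, then $N$ is induced by an inner product.

> **Lemma A.3.** Let $D(v)=\mathbb E[N(v+Z+\rho\zeta^\star)-N(Z+\rho\zeta^\star)]$, with $Z$ and $\zeta^\star$ independent. Then $A=\nabla^2D(0)\succeq(c/\bar\rho)I$ and $D(v)\ge(c/\bar\rho)\min(|v|^2,|v|)$. Under (G), also $\mathbb E|A^{-1}\psi_\rho(Z)-Z|^2\to0$.

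*Proof.* The function $D$ is smooth, convex and even, with $D(0)=0$ and $\nabla^2D(v)=2\mathbb E[\psi_\rho(v+Z)Z^\top]S^{-1}$. By convexity, both lower bounds follow if $\nabla^2D\succeq(c/\bar\rho)I$ on the unit ball.

Under (F), $w^\top\nabla^2D(v)w$ integrates the nonnegative measure $w^\top\nabla^2N\,w$ against a strictly positive density. For $w\ne0$ this measure is nonzero, since $N$ is not affine along $\mathbb Rw$. Compactness gives the bound.

Under (G), the map $\bar\psi(v)=\mathbb E\psi(v+\zeta^\star)$ is bounded, odd and differentiable at zero, and $\psi_\rho(z)=\bar\psi(z/\rho)$. Hence $|\rho\psi_\rho(z)|\le C|z|$ and $\rho\psi_\rho(z)\to Bz$ locally uniformly. By dominated convergence, $\rho\psi_\rho(Z)\to BZ$ in $L^2$ and $\rho\nabla^2D\to B$ uniformly on the unit ball. The matrix $B$ is therefore positive semidefinite, and it is invertible by assumption. All claims follow. ∎

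## Appendix B Proofs of Section 3

### B.1 Proof of Theorem 3.4

Continue the recursion to time $2n$. Deterministically $|x_t|\le Cn$, so $m_t=\tilde O(n)$. Set $\ell=\lceil(\log n)^2/\eta\rceil$ and $K=\lceil\gamma^{-2/3}\rceil$. Then
$$\gamma K\asymp\varepsilon^{1/3}\sqrt\eta,\qquad \sqrt{\ell/K}=\tilde O(\varepsilon^{1/3}).$$
Fix $s\in[\ell,n]$, and put $x^\circ=x_{s-\ell}$ and $v=\nabla f(x^\circ)/\sqrt\eta$. For $j\in[s-\ell,s+K]$ we have $|x_j-x^\circ|\le C\varepsilon^{1/3}\sqrt\eta$. Strong convexity then gives $|x_j|\le C\sqrt\eta(1+|v|)$.

• **The input to $\psi$.** For $s\le t<s+K$, define
$$w_t=\sqrt\eta\sum_{j=t-\ell}^{t-1}(1-\eta)^{t-1-j}e_j,\qquad V_t=w_t+\rho\zeta_t^\star.$$
Both are $\tilde O(1)$. Unrolling the momentum for $\ell$ steps expresses $m_t/\sqrt\eta-v-w_t$ as the sum of three terms:

- the term $(1-\eta)^\ell(m_{t-\ell}/\sqrt\eta-v)$, whose moments decay faster than every power of $n$;
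- a weighted sum of the differences $\nabla f(x_j)-\nabla f(x^\circ)$, of size at most $C\varepsilon^{1/3}$;
- a weighted sum of the $e'_j$, whose $L^p$ norm under $\mathbb E_{s-\ell}$ is at most $C_p\sqrt\eta(1+|v|)$ by Burkholder's inequality.

Adding the contributions of $\nu\sqrt\eta g_t$ and $\rho(\zeta_t-\zeta_t^\star)$ gives
$$u_t=\psi(v+V_t+R_t),\qquad R_t\big/\big(\varepsilon^{1/3}+\sqrt\eta(1+|v|)\big)=\tilde O(1).$$
By the subgradient inequality,
$$v\cdot u_t\ge N(v+V_t+R_t)-N(V_t+R_t)\ge N(v+V_t)-N(V_t)-2N(R_t).\tag{8}$$

• **Averaging over a block.** The $V_t$ in the block are independent of $v$. They are also mutually independent within each residue class modulo $\ell+1$, and $|N(v+V_t)-N(V_t)-N(v)|\le2N(V_t)$. Applying (R1) to each class shows that the block average of $N(v+V_t)-N(V_t)$ is within $\tilde O(\sqrt{\ell/K})$ of its mean given $v$.

That mean is $D(v)+O(\eta^{1/6})$, uniformly in $v$, by Lindeberg's argument. Indeed, it is the expectation of a $C$-Lipschitz function of $w_t$. Mollifying this function at scale $\sigma$ costs $C\sigma$, and replacing the $e_j$ by Gaussians then costs $C\sqrt\eta/\sigma^2$. The resulting Gaussian has covariance $(1+O(\eta))S/2$. We take $\sigma=\eta^{1/6}$.

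By smoothness, $f(x_{s+K})-f(x_s)\le-\gamma\sqrt\eta\sum_{t=s}^{s+K-1}v\cdot u_t+C(\gamma K)^2$. Combining this with (8), for any $\kappa>0$ the following holds for all $s$ on an overwhelming event:
$$f(x_{s+K})-f(x_s)\le-\gamma K\sqrt\eta\,\big[D(v)-n^\kappa(\varepsilon^{1/3}+\eta^{1/6}+\sqrt\eta|v|)\big].\tag{9}$$

• **Descent.** If $|v|\ge\lambda$, the error in the bracket is at most $3n^\kappa\lambda^{5/3}|v|$, while $D(v)\ge c\lambda|v|/\bar\rho$. For small $\kappa$, the bracket is therefore at least $D(v)/2$.

The function $\phi=\sqrt{f-f(0)}$ is Lipschitz and is comparable to both $|x|$ and $|\nabla f|$. For a large constant $C_1$, the inequality $\phi(x_s)\ge C_1\lambda\sqrt\eta$ thus implies $|v|\ge c\,\phi(x_s)/\sqrt\eta\ge\lambda$. In that case, (9) and Lemma A.3 give
$$\phi(x_s)-\phi(x_{s+K})\ge\frac{f(x_s)-f(x_{s+K})}{2\phi(x_s)}\ge\frac{c\gamma K}{\bar\rho}\min\Big(\frac{\phi(x_s)}{\sqrt\eta},1\Big).$$
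Apply this at $s=\ell,\ell+K,\dots$, starting from $\phi(x_\ell)\le C$. The level $C_1\lambda\sqrt\eta$ is reached within
$$O\big(K+\bar\rho/\gamma+\bar\rho\sqrt\eta/(\gamma\lambda)\big)=o(n_0)$$
steps. Afterwards $\phi$ stays below $2C_1\lambda\sqrt\eta$, because it decreases over each block that starts above the level and varies by only $o(\lambda\sqrt\eta)$ within a block.

Together with $|x_t|\le Cn$, this proves $x_t=\tilde O(\lambda\sqrt\eta)$ for $n_0-\ell\le t\le n$. The decomposition of $m_t$ with $s=t$ then gives $m_t=\tilde O(\sqrt\eta)$. ∎

## Appendix C Proofs of Section 4

Let $\Delta_t=z_{t+1}-z_t=-\eta z_t+\sqrt\eta g_t$ and $\chi=\varepsilon/\lambda^2\le1$. For $n_0\le t<n$, Theorem 3.4 gives $e_t'=\tilde O(\sqrt\eta)$ and $\nabla f(x_t)=Hx_t+\tilde O(\eta)$. Therefore
$$\begin{aligned}&\Delta_t=\sqrt\eta\,e_t+\tilde O(\eta),&&\mathbb E_t\Delta_t=\eta(\lambda Hy_t-z_t)+\tilde O(\eta^{3/2}),\\&y_{t+1}-y_t=-\eta\lambda\chi\,u_t,&&\mathbb E_t[\Delta_t\Delta_t^\top]=\eta S+\tilde O(\eta^{3/2}).\end{aligned}\tag{10}$$
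Assumption 3.3 also gives $\max(\delta^2,T^{-1/2})\le\sqrt\eta\le\delta$.

### C.1 Proof of Lemma 4.1

By monotonicity in $r$, it suffices to treat $r\ge n^\kappa\sqrt\eta$ for an arbitrary fixed $\kappa>0$. Let $G\sim\mathcal N(0,I)$ and $N_r(z)=\mathbb EN(z+rG)$.

• **Oscillation is bounded by curvature.** The function $\beta(u)=N(z+u)-N(z)-\psi(z)\cdot u$ is convex and nonnegative, with subgradient $\psi(z+u)-\psi(z)$ at $u$. Hence
$$r\,\mathrm{osc}_r\psi(z)\le\max_{|u|\le2r}\beta(u)\le C\,\mathbb E\beta(rG)\le Cr\,\mathbb E\big[G\cdot(\psi(z+rG)-\psi(z))\big]=Cr^2\,\mathrm{tr}\nabla^2N_r(z).\tag{11}$$
The second inequality bounds $\beta(u)$ by its average over the ball of radius $r$ around $u$. The third uses convexity and $\beta(0)=0$.

• **Curvature accumulates slowly.** For $|u|\le r$, the $\mathcal N(u,4r^2I)$ density dominates a constant multiple of the $\mathcal N(0,r^2I)$ density. Since $\nabla^2N$ is a positive semidefinite measure, $\nabla^2N_{2r}(z+u)\succeq c\nabla^2N_r(z)$. With $z=z_t+v$, Taylor's formula and convexity yield
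$$N_{2r}(z+\Delta_t)-N_{2r}(z)-\nabla N_{2r}(z)\cdot\Delta_t\ge c\,\Delta_t^\top\nabla^2N_r(z)\Delta_t\,\mathbf 1\{|\Delta_t|\le r\}.$$
By (10), the event $\mathcal E_t=\{\mathbb E_t[\Delta_t\Delta_t^\top\mathbf 1\{|\Delta_t|\le r\}]\succeq\eta S/2\}$ is overwhelming. We sum over $t$, take expectations and use that $N_{2r}$ is $C$-Lipschitz:
$$c\eta\sum_t\mathbb E\big[\mathbf 1_{\mathcal E_t}\mathrm{tr}\nabla^2N_r(z_t+v)\big]\le C\,\mathbb E|z_n-z_{n_0}|+C\sum_t\mathbb E|\mathbb E_t\Delta_t|=\tilde O(T\eta).$$
Applying (11) on $\mathcal E_t$, and the boundedness of $\psi$ on its complement, finishes the proof. ∎

We record two consequences. We have $u_t=\psi(z_t+\rho\zeta_t^\star+\tilde O(\sqrt\eta))$, and $\zeta_t^\star$ is independent of $z_t$. Integrating Lemma 4.1 over $v=\rho\zeta^\star$ therefore gives, for $r\ge\sqrt\eta$,
$$\mathrm{Av}\,\mathbb E|\mathbb E_tu_t-\psi_\rho(z_t)|=\tilde O(\sqrt\eta),\qquad\mathrm{Av}\,\mathbb E\,\mathrm{osc}_r\psi_\rho(z_t)=\tilde O(r).\tag{12}$$

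### C.2 Proof of Theorem 4.2

We use perturbed test functions (Papanicolaou et al., 1977), built from the smoothed solution of Stein's equation (Barbour, 1990; Götze, 1991).

Call a sequence of Borel functions $q=q_n$ *tame* if, for some $k$ and all $\kappa>0$, $|q(z)|\le C_\kappa n^\kappa(1+|z|)^k$. Let $\mathcal C$ be the class of tame $q$ with $\mathrm{Av}\,\mathbb E\,\mathrm{osc}_rq(z_t)=\tilde O(r)$ for $\sqrt\eta\le r\le1$. By (R2), $\mathcal C$ is closed under sums and products. It contains every tame function with tame gradient and, by (12), the coordinates of $\psi_\rho$. Define
$$\mathcal Gq=\int_\eta^\infty(P_sq-\langle q\rangle)\,ds.$$

> **Lemma C.1.** Let $q\in\mathcal C$ and $h=\mathcal Gq$. Then $h$, $\nabla h$ and $\nabla^2h$ are tame, and
> $$\mathbb E_t[h(z_{t+1})-h(z_t)]=\eta\big[\langle q\rangle-q(z_t)+\lambda\nabla h(z_t)\cdot Hy_t+R_t\big],\qquad\mathrm{Av}\,\mathbb E|R_t|=\tilde O(\sqrt\eta).$$

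*Proof.* Differentiating the Gaussian kernel gives, for $j\ge1$,
$$\nabla^jP_sq(z)=(e^{-s}/c_s)^j\,\mathbb E[q(e^{-s}z+c_sZ)\,\mathcal H_j(Z)],\tag{13}$$
where $\mathcal H_j$ is a fixed polynomial tensor with mean zero. For $j=1,2$ we have $\int_\eta^\infty(e^{-s}/c_s)^jds=O(\log n)$, so $\nabla h$ and $\nabla^2h$ are tame. Since $\langle h\rangle=0$, $h$ is tame as well. Also $\mathcal Lh=\langle q\rangle-P_\eta q$.

Let $z'=z_t+\theta\Delta_t$ with $\theta\in[0,1]$, let $s\in[\eta,1]$, and take $Z$ independent of the algorithm. Then $e^{-s}z'+c_sZ-z_t=\tilde O(\sqrt s)$, and hence
$$\mathrm{Av}\,\mathbb E|q(e^{-s}z'+c_sZ)-q(z_t)|=\tilde O(\sqrt s).\tag{14}$$
Here we use the definition of $\mathcal C$ when $n^\kappa\sqrt s\le1$, and tameness otherwise.

With $\theta=0$ and $s=\eta$, (14) lets us replace $P_\eta q(z_t)$ by $q(z_t)$ at an average cost of $\tilde O(\sqrt\eta)$. Next, subtract $q(z_t)$ inside (13) with $j=3$. By (14) and (R2),
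$$\mathrm{Av}\,\mathbb E\big[|\nabla^3h(z')|\,|\Delta_t|^3\big]=\tilde O\Big(\eta^{3/2}\Big(1+\int_\eta^1s^{-3/2}\sqrt s\,ds\Big)\Big)=\tilde O(\eta^{3/2}).$$
The claim follows from Taylor's formula with integral remainder and (10). ∎

Let $\mathcal C[y]$ consist of the polynomials $\Phi(y,z)$ in $y$ that have bounded degree and coefficients in $\mathcal C$. The operations $\langle\cdot\rangle$ and $\mathcal G$ act on $z$, and $\mathrm{Av}\,\Phi$ stands for $\mathrm{Av}\,\Phi(y_t,z_t)$. Define
$$\mathcal B\Phi=Hy\cdot\nabla_z\mathcal G\Phi-\chi\,\psi_\rho(z)\cdot\nabla_y\mathcal G\Phi.$$
By Lemma C.1, $\mathcal B$ maps $\mathcal C[y]$ into itself. Call $\Phi$ *odd* if $\Phi(-y,-z)=-\Phi(y,z)$. Because $\psi_\rho$ is odd, $\mathcal B$ preserves oddness.

> **Lemma C.2.** **(a)** For $\Phi\in\mathcal C[y]$,
> $$\mathrm{Av}(\Phi-\langle\Phi\rangle)=\lambda\,\mathrm{Av}\,\mathcal B\Phi+M_\Phi+\tilde O_1(\sqrt\eta),$$
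> where $M_\Phi=\eta^{-1/2}\mathrm{Av}[\nabla_z\mathcal G\Phi(y_t,z_t)\cdot e_t]=\tilde O(\delta)$.
>
> **(b)** If $Q(y)$ is a polynomial of bounded degree with deterministic $\tilde O(1)$ coefficients, then $\mathrm{Av}[\nabla Q\cdot\psi_\rho]=\tilde O_1(\sqrt\eta)$.

*Proof.* (a) Let $\Psi=\mathcal G\Phi$. By (10), the increment of $\Psi(y_t,z_t)$ equals
$$\Psi(y_t,z_{t+1})-\Psi(y_t,z_t)-\eta\lambda\chi\,u_t\cdot\nabla_y\Psi(y_t,z_t)+\tilde O(\eta^{3/2}).$$
By Lemma C.1, (12) and (R2), its conditional mean is $\eta[\langle\Phi\rangle-\Phi+\lambda\mathcal B\Phi+R_t]$, with $\mathrm{Av}\,\mathbb E|R_t|=\tilde O(\sqrt\eta)$. Its centered part is $\sqrt\eta\,\nabla_z\Psi\cdot e_t$ plus a martingale difference of size $\tilde O(\eta)$.

Sum over $t$ and divide by $T\eta$. The telescoped sum contributes $\tilde O(\delta^2)$, and the extra martingale contributes $\tilde O(T^{-1/2})$. Both are $\tilde O(\sqrt\eta)$. The bound on $M_\Phi$ follows from (R1).

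(b) We have $Q(y_{t+1})-Q(y_t)=-\eta\lambda\chi[\nabla Q(y_t)\cdot u_t+\tilde O(\eta)]$. Telescoping, and using $1/(T\eta\lambda\chi)=\lambda\sqrt\eta/(T\gamma)\le\sqrt\eta$, gives $\mathrm{Av}[\nabla Q\cdot u_t]=\tilde O(\sqrt\eta)$. By (R1), (R2) and (12), we may replace $u_t$ first by $\mathbb E_tu_t$ and then by $\psi_\rho(z_t)$. ∎

The next lemma removes the feedback terms at every order.

> **Lemma C.3.** For every odd $\Phi\in\mathcal C[y]$, $\mathrm{Av}(\Phi-\langle\Phi\rangle)=\tilde O_1(\delta)$.

*Proof.* Let $h_0=\mathcal G\psi_\rho$. Its Jacobian is $W$, and $\langle W\rangle=\int_\eta^\infty e^{-s}A\,ds=e^{-\eta}A$. For an odd polynomial $Q$ as in Lemma C.2(b), set $\Phi_Q=\mathcal B(\nabla Q\cdot\psi_\rho)$, which is odd. Since $\langle\nabla Q\cdot\psi_\rho\rangle=0$, the two parts of Lemma C.2 give
$$\mathrm{Av}\,\Phi_Q=\tilde O_1(\delta/\lambda).\tag{15}$$
By the definition of $\mathcal B$,
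$$\langle\Phi_Q\rangle=e^{-\eta}\,\nabla Q^\top AHy-\chi\,\mathrm{tr}\big(\nabla^2Q\,\langle h_0\psi_\rho^\top\rangle\big).$$

Use the coordinates $O^\top H^{1/2}y$, where the orthogonal matrix $O$ diagonalizes $H^{1/2}AH^{1/2}$. By Lemma A.3, the first term multiplies each nonconstant monomial by a number that is at least $c/\bar\rho$. The second term lowers the degree by two and has $\tilde O(1)$ coefficients. Odd polynomials have no constant term. Hence $Q\mapsto\langle\Phi_Q\rangle$ is triangular and invertible on odd polynomials of bounded degree, with an inverse of norm $\tilde O(1)$.

We now show by induction on $k$ that $\mathrm{Av}\,\Phi=\tilde O_1(\delta/\lambda+\lambda^k)$ for all odd $\Phi\in\mathcal C[y]$. For $k=0$ this follows from tameness. If it holds for $k$, then applying it to $\mathcal B\Phi$ in Lemma C.2(a) gives
$$\mathrm{Av}(\Phi-\langle\Phi\rangle)=\tilde O_1(\delta+\lambda^{k+1})\quad\text{for all odd }\Phi.\tag{16}$$
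Given an odd $\Phi$, choose an odd $Q$ with $\langle\Phi_Q\rangle=\langle\Phi\rangle$. Applying (15) to $\Phi_Q$ and (16) to $\Phi-\Phi_Q$ proves the claim for $k+1$.

Since $\lambda$ decays polynomially, $\lambda^{k+1}\le\delta$ for some fixed $k$. Then (16) is the assertion. ∎

To finish the proof of Theorem 4.2, apply Lemma C.2(a) to the coordinates of $\psi_\rho$, for which $\mathcal B\psi_\rho=WHy$. Lemma C.2(b) with linear $Q$ gives $\mathrm{Av}\,\psi_\rho=\tilde O_1(\sqrt\eta)$. Thus
$$\lambda\,\mathrm{Av}[W(z_t)Hy_t]+\eta^{-1/2}\mathrm{Av}[W(z_t)e_t]=\tilde O_1(\sqrt\eta).$$
The function $WHy$ is odd, so Lemma C.3 gives $\mathrm{Av}[WHy]=e^{-\eta}AH\,\mathrm{Av}\,y_t+\tilde O_1(\delta)$. We multiply by $\sqrt{T\eta}$ and use $\bar x=\lambda\sqrt\eta\,\mathrm{Av}\,y_t$ to obtain
$$e^{-\eta}AH\sqrt T\,\bar x=-T^{-1/2}\sum_tW(z_t)e_t+\tilde O_1(\lambda+\eta\sqrt T).$$
The remainder decays polynomially and $|A^{-1}|=\tilde O(1)$, which proves (7). Finally, $\langle J\rangle=e^\eta A^{-1}\langle W\rangle=I$. ∎

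### C.3 Proofs of Theorems 4.3 and 4.6

The martingale differences $T^{-1/2}J(z_t)e_t$ have fourth moments summing to $\tilde O(1/T)$. Their conditional covariances sum to $\mathrm{Av}[JSJ^\top]$. The entries of $JSJ^\top$ lie in $\mathcal C$, so Lemma C.2(a) gives
$$\mathrm{Av}[JSJ^\top]=\langle JSJ^\top\rangle+\tilde O_1(\lambda+\delta).$$
The degree-$k$ component of $h_0$ is $e^{-k\eta}/k$ times that of $\psi_\rho$. By the identity for $\mathcal L$ in Appendix A and by (6),
$$\langle JSJ^\top\rangle=S+A^{-1}\Big(\sum_{k\ge3}\frac{2e^{-2(k-1)\eta}}kC_k\Big)A^{-1}.$$
Under (F), this converges to $A^{-1}\Gamma A^{-1}$. Under (G), the second term has trace at most $\mathbb E|A^{-1}\psi_\rho(Z)-Z|^2$, which vanishes by Lemma A.3. Both theorems now follow from Lemma A.1, (7) and $T/n\to1$.

For the Gaussian probe, the Jacobian in (G) is the Hessian of $v\mapsto\mathbb EN(v+G)$ at zero. It is positive definite by the argument for case (F) in Lemma A.3. ∎

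### C.4 Proof of Proposition 4.4

By (6), $\Sigma_\rho-\Omega=H^{-1}A^{-1}\big(\sum_{k\ge3}2C_k/k\big)A^{-1}H^{-1}$. Part (b) follows from $1/k\le1/3$.

For part (a), suppose $w^\top C_kw=0$ for all $k\ge3$. Then $w\cdot\psi_\rho(z)=w^\top Az$ almost everywhere. The left side is bounded, so $Aw=0$ and hence $w=0$. ∎

### C.5 Proof of Theorem 4.5

Write $\tilde S=A^{-1}\Gamma A^{-1}$, so that $\Sigma_0=H^{-1}\tilde SH^{-1}$.

• **Proof of part (a).** We show that $\tilde S\preceq2\pi S$. If $N(m)=|Um|$, the substitution $z\mapsto Uz$ transforms $S$ and $\tilde S$ by the same congruence. We may therefore assume that $\psi(z)=z/|z|$ and that $Z$ has independent coordinates $Z^i$ with variances $1=v_1\ge\dots\ge v_d$. By sign symmetry, $A$ and $\Gamma$ are diagonal, and $v_iA_{ii}=\mathbb E[(Z^i)^2/|Z|]$. It remains to prove
$$\Gamma_{ii}\le4\pi v_iA_{ii}^2.$$

For $i=1$, let $q=\sum_{j\ge2}v_j$. Let $\mathbb E'$ denote expectation after reweighting by $(Z^1)^2$, under which $(Z^1)^2\sim\chi^2_3$. Jensen's inequality gives $A_{11}=\mathbb E'|Z|^{-1}\ge(3+q)^{-1/2}$. By (6) and the inequality $1+2v_ju\ge(1+2u)^{v_j}$,
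$$\frac{\Gamma_{11}}2\le\mathbb E'|Z|^{-2}=\int_0^\infty(1+2u)^{-3/2}\prod_{j\ge2}(1+2v_ju)^{-1/2}\,du\le\frac1{1+q}.$$
Hence $\Gamma_{11}\le6A_{11}^2$.

For $i\ge2$, Gaussian integration by parts gives $A_{ii}=\mathbb E|Z|^{-1}-\mathbb E[(Z^i)^2|Z|^{-3}]$. The function $|z|^{-3}$ is a positive mixture of the functions $e^{-u|z|^2}$, and
$$\mathbb E[(Z^i)^2e^{-u|Z|^2}]=\frac{v_i}{1+2uv_i}\,\mathbb Ee^{-u|Z|^2}.$$
Thus $\mathbb E[(Z^i)^2|Z|^{-3}]\le\mathbb E[(Z^1)^2|Z|^{-3}]$. These two quantities sum to at most $\mathbb E|Z|^{-1}$, so $A_{ii}\ge\frac12\mathbb E|Z|^{-1}$.

Let $k_i(s)=\mathbb E[Z_0^iZ_s^i/(|Z_0||Z_s|)]$. Anderson's inequality states that a centered Gaussian gives a centered ball at least as much mass as any translate of it. It implies $\mathbb E[|Z_s|^{-1}\mid Z_0]\le\mathbb E|Z|^{-1}/c_s$. Using also $2Z_0^iZ_s^i\le(Z_0^i)^2+(Z_s^i)^2$ and reversibility,
$$k_i(s)\le\mathbb E\frac{(Z_0^i)^2}{|Z_0||Z_s|}\le\frac{v_iA_{ii}\,\mathbb E|Z|^{-1}}{c_s}\le\frac{2v_iA_{ii}^2}{c_s}.$$
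Since $k_i(s)=\sum_ke^{-ks}(C_k)_{ii}$ and $2/k\le4/(k+1)$, we conclude that
$$\Gamma_{ii}\le4\int_0^\infty e^{-s}k_i(s)\,ds\le8v_iA_{ii}^2\int_0^\infty\frac{e^{-s}}{c_s}\,ds=4\pi v_iA_{ii}^2 .$$

• **Proof of part (b).** Call a hyperplane $V$ through the origin *regular* if $N:\mathbb R^d\to\mathbb R$ is differentiable at almost every point of $V$. The points of nondifferentiability form a null cone, so by Fubini's theorem almost every hyperplane is regular.

We claim that for some regular $V$, no $w\neq0$ satisfies $w\cdot\psi=0$ almost everywhere on $V$. Suppose instead that each regular $V$ has such a unit vector $w$. The subgradient inequality and continuity give
$$N(z+tw)\ge N(z)\qquad\text{for all }z\in V,\ t\in\mathbb R.$$
By density and compactness, every hyperplane has a unit vector with this last property. That vector lies outside $V$, since otherwise we could take $z=w$ and $t=-1$. The projection onto $V$ along $w$ then has norm one. By Lemma A.2, $N$ is induced by an inner product, which is a contradiction.

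Fix $V$ as in the claim, with unit normal $o$ and orthogonal projector $\Pi$, and let $S_\tau=\Pi+\tau oo^\top$. Its reference process is $Z_s^{(\tau)}=Z_s^{(0)}+\sqrt{\tau/2}\,G_so$. Here $Z^{(0)}$ is the reference process on $V$, and $G$ is an independent scalar Ornstein–Uhlenbeck process with unit variance.

A subgradient selection is continuous at every point where $N$ is differentiable. By regularity, $\psi(Z_s^{(\tau)})\to\psi(Z_s^{(0)})$ almost surely as $\tau\to0$, for each $s$. Dominated convergence gives
$$\sqrt\tau A_\tau=\mathbb E\big[\psi(Z_0^{(\tau)})\big(2\sqrt\tau Z_0^{(0)}+\sqrt2\,G_0o\big)^\top\big]\longrightarrow\sqrt2\,\mathbb E[\psi(Z_0^{(0)})G_0]\,o^\top=0.$$

The integrand defining $\Gamma_\tau$ has norm at most $Ce^{-s}$, so also $\Gamma_\tau\to\Gamma_0$. For each $w\ne0$, the odd function $w\cdot\psi$ is not almost everywhere zero on $V$. Its Hermite expansion on $V$ then gives $w^\top\Gamma_0w>0$. Hence $\Gamma_\tau\succeq cI$ for small $\tau$. With $H=S_\tau$, we obtain
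$$\frac{\mathrm{tr}(H\Sigma_0)}{\mathrm{tr}(H\Omega)}=\frac{\mathrm{tr}(S_\tau^{-1}\tilde S_\tau)}d\ge\frac{o^\top A_\tau^{-1}\Gamma_\tau A_\tau^{-1}o}{d\,\tau}\ge\frac c{d\,\tau|A_\tau|^2}\longrightarrow\infty.\qquad∎$$
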